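# Lower Bounds for Diffusion Models That Learn to Delete, on Data Made of Small Independent Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model that adds noise by inserting letters learns to delete them, and so it can shorten a sequence. SCISOR (Baron et al., 2025) is such a model, and on proteins its perplexity is close to that of other diffusion models. We ask how far a better de-noiser can take it. We study sequences of length $L$ made of independent blocks of constant size. On these data, autoregressive models and diffusions that corrupt letters in place have exact de-noisers that read constantly many letters per position.

For every $\varepsilon>0$, we construct such data over 20 letters with true perplexity at most $1+\varepsilon$, on which the perplexity given by SCISOR's evidence lower bound is at least $20-o(1)$. This holds unconditionally for logits that are polynomials of degree $o(L)$ and magnitude $o(\sqrt L)$, and for logits of magnitude $O(\log L)$ computed by $\mathsf{AC}^0$ circuits. The cause is a threshold, which we determine up to constants: $\Theta(D^{1/3}L^{2/3})$ insertions remove the Fourier weight of the data up to degree $D$.

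Assuming that noisy 3-XOR is hard, we give a second block construction on which every polynomial-time de-noiser loses a constant factor in perplexity. Under the same assumption, shrinking its noised sequences is hard on average.

## 1 Introduction

Shorter proteins are easier to produce and deliver, so designers want models that can suggest deletions. Baron et al. (2025) obtained one by changing the noise in a diffusion model. Their model, SCISOR, inserts random letters into natural sequences and trains a de-noiser to find them. Its perplexity, computed from an evidence lower bound (ELBO), is competitive with that of other protein diffusion models.

One might hope that this change of noise is free. With an exact de-noiser and enough insertions it is, since the loss then approaches the entropy of the data. However, insertions also move the letters of the sequence. A de-noiser can use a constraint between distant positions only if it can tell where those positions went, and the constraints may be its only means of finding out.

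We show that this circularity can cost almost everything there is to learn. Our data are independent small blocks, such as triples $(a,b,a+b)$, placed at fixed, known positions. In summary:

- We find the **number of insertions that removes the low-degree signal** in such data. For degree $D$ it is $\Theta(D^{1/3}L^{2/3})$ (Thm. 4.1).
- We prove **unconditional lower bounds on the loss** for de-noisers whose logits are moderate in size and are either polynomials of degree $o(L)$ or outputs of shallow circuits. The perplexity gap is nearly the largest possible (Thms. 5.1 and 5.2).
- Assuming noisy 3-XOR is hard, we prove a **linear gap in the loss for all polynomial-time de-noisers**, again with blocks of constant size. We also show that **shrinking is hard on average** (Thm. 6.2).

## 2 Background

Sequences are over the alphabet $\mathbb Z_B$, with $B\ge2$ fixed; for proteins $B=20$. We write $u$ for the uniform distribution on sequences of a given length, and $X^{(-i)}$ for $X$ without its $i$-th letter. Logarithms are natural.

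**Insertion diffusion** Draw $X_0\sim p$ of length $L$. Call $X_M$ the sequence after $M$ insertions, and $N=L+M$ its length. It arises from $X_{M-1}$ by inserting a letter at a uniform position $I_M\in[N]$. SCISOR draws inserted letters from the letter frequencies of the data, which are uniform in all our examples. The process stops after a random number $M_{\rm end}$ of insertions. We allow any rate function that depends only on $L$.

The de-noiser is a distribution $q_\theta(i\mid X_M,M)$ over positions, usually the softmax of logits $f_i(X_M,M)$. Call $\mathcal L(\theta)$ the negative ELBO of Baron et al. (2025, Thm. 4.2), averaged over $X_0$. As in their work, the target is a distribution over positions (their Prop. 4.3). The reported perplexity is $\exp(\mathcal L(\theta)/L)$.

**The gain of a de-noiser** It is convenient to compare a de-noiser with uniformly random deletion. Define

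$$g_M=\mathbb E\log\big(N\,q_\theta(I_M\mid X_M,M)\big),\qquad G(\theta)=\sum_{M\ge1}\Pr(M_{\rm end}\ge M)\,g_M .$$

**Proposition 2.1.** (Proof in App. A.1) *We have $\mathcal L(\theta)=L\log B-G(\theta)$. For all integers $M_*,A\ge1$,*

$$G(\theta)\le M_*\log\frac{e(L+M_*)}{M_*}+\sum_{M_*<M\le A}\max(g_M,0)+\frac{BL^2}{A}.\tag{1}$$

*The gain never exceeds $G_{\max}=L\log B-H(p)$, where $H$ is entropy. The exact de-noiser approaches $G_{\max}$ as $M_{\rm end}\to\infty$.*

A gain of $o(L)$ therefore means perplexity $B-o(1)$, which is what one gets by ignoring the data.

## 3 Related work

**Computational limits of diffusion** Ghio et al. (2024) use statistical physics to compare where diffusion and autoregressive samplers meet hard phases. Montanari and Vu (2025) show how information–computation gaps obstruct Gaussian diffusion, for example on sparse low-rank matrices and random linear codes. Kim et al. (2025) find hard subproblems in masked diffusion. Chen and Wang (2026) separate diffusion models by the number of de-noiser queries they need. The hard examples in these works couple many coordinates. Our data have no large coupled set of coordinates, and the difficulty is created by the noise.

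**Subsequences** For one fixed $X_0$, the density of $X_M$ is a normalized subsequence count. Janson and Szpankowski (2021) study this count through the orthogonal decomposition that we also use. Jeong and Pernice (2026) compare planted and null models when both strings are observed. In our problem $X_0$ is hidden and the observer is computationally limited. Protein threading is NP-complete (Lathrop, 1994) and subsequence testing is $\mathsf{NC}^1$-hard (Lohrey, 2026), but such worst-case results do not bound a loss averaged over random insertions. We know of no earlier computational lower bound on that loss.

**Tools** Measuring hardness by low-degree Fourier weight follows Hopkins (2018) and Kunisky et al. (2019). We pass from Fourier weight to bounded independence by duality and hypercontractivity, as in Bazzi (2009) and O'Donnell and Zhao (2018), and then apply the theorem of Braverman (2010). Our hardness assumption is of the kind introduced by Feige (2002) and Alekhnovich (2003); see also Applebaum et al. (2008). Peeling a sparse linear system and pairing equations that share a variable are standard. The new steps are the estimate of the Fourier weight after insertions, its conversion into a bound on the ELBO, and the use of the insertion pattern as the secret of a noisy linear system.

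## 4 Insertions remove the low-degree signal of independent blocks

### 4.1 Data that other models fit exactly

Let $\mu$ be a distribution on $\mathbb Z_B^r$ whose coordinates are uniform and pairwise independent. Let $r$ divide $L$. An *arrangement* is a bijection $\sigma:[L/r]\times[r]\to[L]$. To sample from $p_\sigma$, draw $L/r$ independent blocks from $\mu$ and write them at the positions given by $\sigma$. The arrangement is fixed, and the de-noiser may depend on it in any way. In Secs. 4 and 5, the constants $c,C>0$ depend only on $B$ and $r$ unless stated otherwise.

**Sum blocks** Fix $k\ge2$ and draw $\xi\in\mathbb Z_B^k$ uniformly. The block lists the $r=2^k-1$ sums $\langle v,\xi\rangle$ for nonzero $v\in\{0,1\}^k$. Any two distinct such vectors have a $2\times2$ minor equal to $\pm1$, so the letters are uniform and pairwise independent. The true perplexity is

$$e^{H(p_\sigma)/L}=B^{k/(2^k-1)},$$

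which tends to 1 as $k$ grows. For $B=20$, it is about $7.4$ when $k=2$ and about $1.3$ when $k=6$.

**De-noisers for other models** Suppose the noise acts independently on each position, as masking, substitution and Gaussian noise do. The posterior of $X_0$ then factors over blocks, so the exact de-noiser at a position reads only $r$ positions. The same is true of an autoregressive model. These exact models have loss $H(p_\sigma)$, apart from a prior term that vanishes when the forward process ends in pure noise.

For masked and autoregressive models, we can mix each prediction with weight $1/L$ of the uniform distribution. This costs at most 2 nats in total and bounds the logits by $\log(BL)$. The resulting logits have degree at most $r$ and are constant-size lookup tables. They thus belong to both classes considered in Sec. 5.

### 4.2 The threshold

For $\alpha\in\mathbb Z_B^N$, put $\chi_\alpha(X)=e^{2\pi\mathrm i\langle\alpha,X\rangle/B}$. The Fourier weight of $X_M$ at degree $n$ is

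$$w_n(M)=\sum_{|\operatorname{supp}\alpha|=n}\big|\mathbb E\chi_\alpha(X_M)\big|^2 .$$

A function has *degree at most $D$* if it is a sum of functions that each read at most $D$ letters. If such a function has variance 1 under $u$, its means under $X_M$ and under $u$ differ by at most $(\sum_{n=1}^Dw_n(M))^{1/2}$.

A rough count suggests the answer. After $M\le L$ insertions, the position of a letter is uncertain by about $\sqrt M$. A constraint on three distant letters is then spread over $M^{3/2}$ triples of positions, each with bias $M^{-3/2}$. All constraints together contribute about $L/M^{3/2}$ to $w_3$. The next theorem makes this precise at every degree.

**Theorem 4.1.** (Proof in App. A.2) *Let $1\le n,M\le L$ and put $\lambda=(nL^2/M^3)^{1/6}$.*

1. *For a uniformly random arrangement, $\mathbb E_\sigma w_n(M)\le(C\lambda)^n$.*
2. *For sum blocks in any arrangement, $w_n(M)\ge(c\lambda)^n$ whenever $3\mid n$ and $n\le\min(M,3L/r)$.*

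Call a distribution *$D$-wise uniform* if any $D$ of its letters are independent and uniform.

**Corollary 4.2.** (Proof in App. A.3) *There is a constant $C_0$ such that, with $T(D)=\lceil C_0(DL^2)^{1/3}\rceil$, at least 99% of arrangements have both of the following properties.*

1. *$\sum_{n=1}^Dw_n(M)\le1$ for all $D,M$ with $T(D)\le\min(M,L)$.*
2. *For every $M\ge L^{5/6}$, the law of $X_M$ is within total variation distance $CL^{-1/16}$ of a $\lfloor L^{1/28}\rfloor$-wise uniform distribution.*

We call these arrangements *good*. The order of $T(D)$ cannot be lowered. By Thm. 4.1(2), within its range, sum blocks have $w_D(M)\ge2^D$ when $M$ is a small enough constant multiple of $(DL^2)^{1/3}$.

## 5 Polynomials and shallow circuits gain almost nothing

By (1), the first $o(L)$ noise levels are worth only $o(L)$ nats to any de-noiser. Cor. 4.2 lets us control the remaining levels.

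**Theorem 5.1.** (Proof in App. A.4) *Let $\sigma$ be good, $1\le D\le L$ and $K\ge1$. Suppose that for every $M$ the logits $f_i(\cdot,M)$ have degree at most $D$ and satisfy $\frac1N\sum_i\mathbb E_uf_i^2\le K^2$. Then on $p_\sigma$,*

$$G(\theta)\le C(DL^2)^{1/3}\log(2L/D)+C(KL)^{2/3}.$$

*In particular, if $D=o(L)$ and $K=o(\sqrt L)$, the perplexity is at least $B-o(1)$.*

Next consider circuits of unbounded fan-in AND, OR and NOT gates that read the one-hot encoding of $X$. We say that a logit has depth $d$ and size $S$ if, for every real $y$, the event $\{f_i\ge y\}$ is decided by such a circuit of depth $d$ and size $S$. Circuits of constant depth and polynomial size form the class $\mathsf{AC}^0$, which can simulate transformers with unique hard attention (Hao et al., 2022).

**Theorem 5.2.** (Proof in App. A.4) *For every $d$ there are $c_d,C_d>0$ with the following property. Let $\sigma$ be good and $K\ge1$. If all logits lie in $[-K,K]$ and have depth $d$ and size at most $\exp(L^{c_d})$, then $G(\theta)\le C_dKL^{31/32}$ on $p_\sigma$.*

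Take sum blocks with $k$ a large constant. Within either class, masked and autoregressive models reach perplexity $1+\varepsilon$, while SCISOR stays at $B-o(1)$ or above. No amount of training and no choice of rate function changes this.

## 6 If noisy 3-XOR is hard, no efficient de-noiser closes the gap

General neural networks need not belong to either class in Sec. 5. To cover them we use a hardness assumption.

**Assumption 6.1 (noisy 3-XOR).** *Fix any constants $\eta\in(0,1/2)$ and $\Delta\in\mathbb N$. Draw $s\in\{0,1\}^n$ uniformly. A sample is $(i,j,k,\ s_i\oplus s_j\oplus s_k\oplus e)$, with $i,j,k$ independent and uniform in $[n]$ and $e\sim\mathrm{Bernoulli}(\eta)$. Every polynomial-size circuit family has advantage $o(1)$ in distinguishing $\Delta n$ independent samples from samples whose last entries are independent uniform bits.*

**The data** Let $B$ be even and $r$ a large constant. There are $m=r^2n$ checks, each with $r$ *slot letters* and one *check letter*. An assignment $\tau$ sends each slot to one of $n$ regions. Region $j$ consists of a left buffer of $r^3$ letters, then its slot letters in a fixed order, then a right buffer of $r^3$ letters. The sequence lists the $n$ regions followed by the $m$ check letters, so $L=(3r^3+r^2)n$.

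Slot and buffer letters are independent and uniform. A check is *satisfied* if its $r+1$ letters have even sum. Independently for each check, the check letter has the satisfying parity with probability $9/10$, and is uniform given its parity. Call this distribution $p_\tau$.

The distribution $p_\tau$ is a product of blocks of at most $r+1$ letters, so the other models of Sec. 4.1 again fit it exactly. Each check lowers the entropy by more than $1/3$ nat, so $G_{\max}\ge L/(12r)$.

**Theorem 6.2.** (Proof in App. A.5) *Suppose Assumption 6.1 holds and $B$ is even. There is $C=C(B)$ such that the following hold for every large enough constant $r$, with $\tau$ uniformly random and $n\to\infty$.*

1. *Every de-noiser computed from $(\tau,X_M,M)$ by polynomial-size circuits satisfies*
$$\mathbb E_\tau G(\theta)\le\Big(\frac{C\log r}{r}+o(1)\Big)G_{\max}.$$
2. *Let $M=L/r^2$. Given $(\tau,X_M)$, polynomial-size circuits find a subsequence of length $L$ that satisfies 80% of the checks with probability $o(1)$. Yet $X_0$ is such a subsequence with probability $1-o(1)$.*

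The de-noiser receives $\tau$ and can therefore generate its own training data. Part 1 thus covers any polynomial-time training procedure. For large $r$ it gives an expected excess loss of at least $L/(24r)$, which is a constant factor in perplexity.

The data contain no secret key; the insertions supply one. Exchanging the insertions in the two buffers of a region shifts its slot letters and leaves the probability of the pattern unchanged. Each region therefore hides one uniform bit, and each check becomes a noisy linear equation in these bits.

## 7 Conclusion

Insertion noise can turn independent small blocks into a hard de-noising problem. Under the restrictions above, a better de-noiser cannot always bring SCISOR to the fit of other models. Several questions remain.

**Real proteins** Our results are asymptotic and use constructed data with no correlations between pairs of positions. Protein contacts do produce such correlations, and these may help a de-noiser recover the alignment. We make no claim about natural sequences.

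**Samples** We bound the training loss and the perplexity computed from it, and Thm. 6.2 also limits shrinking. We do not bound the quality of unconditional samples or the model's exact likelihood. As Montanari and Vu (2025) point out, a poor de-noiser can still be a good sampler.

**The size of the gap** The factor in Thm. 6.2 is a constant close to 1. We do not know whether the nearly maximal gap of Sec. 5 holds for all polynomial-time de-noisers. Also, Thm. 4.1(2) concerns Fourier weight and does not give a de-noising algorithm below the threshold.

## References

- M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
- B. Applebaum, Y. Ishai, E. Kushilevitz. On pseudorandom generators with linear stretch in NC⁰. *Computational Complexity*, 2008.
- E. Baron, A. N. Amin, R. Weitzman, D. Marks, A. G. Wilson. A diffusion model to shrink proteins while maintaining their function. arXiv:2511.07390, 2025.
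- L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.
- M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *J. ACM*, 2010.
- S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.
- D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.
- Y. Hao, D. Angluin, R. Frank. Formal language recognition by hard attention transformers. *TACL*, 2022.
- S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell, 2018.
- S. Janson, W. Szpankowski. Hidden words statistics for large patterns. *Electron. J. Combin.*, 2021.
- R. Jeong, F. Pernice. The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234, 2026.
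- J. Kim, K. Shah, V. Kontonis, S. Kakade, S. Chen. Train for the worst, plan for the best. *ICML*, 2025.
- D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.
- R. Lathrop. The protein threading problem with sequence amino acid interaction preferences is NP-complete. *Protein Engineering*, 1994.
- M. Lohrey. Compressed subsequence checking is PSPACE-complete. arXiv:2609.14490, 2026.
- A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. O'Donnell, Y. Zhao. On closeness to k-wise uniformity. *RANDOM*, 2018.

## A Proofs

Let $\varphi:[L]\to[N]$ give the positions of the original letters in $X_M$. It is a uniformly random increasing map, and the other letters are independent and uniform. Equivalently, the numbers of insertions in the $L+1$ gaps form a uniform composition of $M$ into nonnegative parts.

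Let $W_M$ be the density of $X_M$ with respect to $u$. The pair $(X_M,I_M)$ has density $W_{M-1}(X^{(-i)})$ with respect to the uniform distribution on pairs $(X,i)$. Hence

$$W_M(X)=\frac1N\sum_{i=1}^NW_{M-1}(X^{(-i)}),\qquad \Pr(I_M=i\mid X_M=X)=\frac{W_{M-1}(X^{(-i)})}{N\,W_M(X)}.\tag{2}$$

The first identity also holds for the degree-$n$ parts of the densities. By Parseval's identity and Jensen's inequality, $w_n(M)$ is therefore nonincreasing in $M$.

### A.1 Proof of Proposition 2.1

**The identity.** Let $M_t$ be the number of insertions by time $t$. In the notation of Baron et al., $\Pr(M_t=M)=\binom{L+M}{M}\alpha(t)^{L+1}(1-\alpha(t))^M$. The weight in their loss therefore satisfies

$$\Pr(M_t=M)\frac{M\beta(t)}{1-\alpha(t)}=\Pr(M_t=M-1)\,(L+M)\beta(t).$$

The right side is the density of the time of the $M$-th insertion. Its integral over $[0,1]$ is $\Pr(M_{\rm end}\ge M)$.

Put $\kappa_M=\mathbb E\,\mathrm{KL}(p(X_M\mid X_0)\,\|\,u)$. Applying (2) conditionally on $X_0$ shows that the expected divergence of the target from $q_\theta$ at level $M$ is $\kappa_{M-1}-\kappa_M-g_M$. The prior term is $\mathbb E\kappa_{M_{\rm end}}$. The sum telescopes to $\kappa_0-G(\theta)$, and $\kappa_0=L\log B$.

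**Low levels.** Given $\varphi$ and $X_M$, the position $I_M$ is uniform among the $M$ inserted positions. So

$$\mathbb E\big[Nq_\theta(I_M\mid X_M,M)\big]\le N/M,\tag{3}$$

and $g_M\le\log(N/M)$. Summing over $M\le M_*$ gives $\log\binom{L+M_*}{M_*}$, which is at most the first term of (1).

**High levels.** Put $\mathrm{KL}_M=\mathrm{KL}(p(X_M)\,\|\,u)$. By (2) and Gibbs' inequality,

$$g_M\le \mathrm{KL}_{M-1}-\mathrm{KL}_M.\tag{4}$$

The right side is nonnegative, and the exact de-noiser attains it. The levels above $A$ thus contribute at most $\mathrm{KL}_A$.

For an independent copy $\varphi'$ of $\varphi$,

$$\mathbb E_uW_M^2\le\mathbb E\,B^{|\operatorname{im}\varphi\cap\operatorname{im}\varphi'|}\le\sum_j\binom Lj(B-1)^j(L/N)^j\le e^{BL^2/N}.$$

So $\mathrm{KL}_M\le\log\mathbb E_uW_M^2\le BL^2/N$, which gives (1). The claims about $G_{\max}$ follow from (4), since $\mathrm{KL}_0=G_{\max}$ and $\mathrm{KL}_M\to0$. ∎

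### A.2 Proof of Theorem 4.1

We first record two estimates. Let $S_\gamma$ be a sum of $\gamma$ independent geometric variables with probabilities $(1-z)z^x$ for $x\ge0$, where $z=M/N$. Each has variance $v=MN/L^2\ge M/L$. Conditioning $L+1$ of them to sum to $M$ gives the uniform composition. With absolute constants,

$$\max_x\Pr(S_\gamma=x)\le\frac{C}{\sqrt{\gamma v}},\qquad\Pr(S_{L+1}=M)\ge\frac{c}{\sqrt{(L+1)v}}.\tag{5}$$

For $\gamma=1$, the first bound follows from $1-z\le v^{-1/2}$. For $\gamma\ge2$ and $|t|\le\pi$, the characteristic function has modulus
$$(1+4v\sin^2(t/2))^{-\gamma/2}\le(1+2\gamma vt^2/\pi^2)^{-1},$$
and Fourier inversion gives the bound. For the second bound, successive probabilities of $S_{L+1}$ have ratio $z(x+L)/x$, so $M$ is a mode. The variance $(L+1)v$ is at least 1, and Chebyshev's inequality finishes the argument.

**Lemma A.1.** *Let $\varphi,\varphi'$ be independent and $F=\{i:\varphi(i)=\varphi'(i)\}$. For $1\le j\le L$,*
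$$\mathbb E\binom{|F|}{j}\le\big(CL/\sqrt{jM}\big)^j.$$

*Proof.* A set of $j$ positions splits the gaps into groups of positive sizes $\gamma_0,\dots,\gamma_j$ that sum to $L+1$. The set lies in $F$ exactly when both patterns put the same number of insertions in each group. By (5), this has probability

$$\sum_{x_0+\dots+x_j=M}\frac{\prod_i\Pr(S_{\gamma_i}=x_i)^2}{\Pr(S_{L+1}=M)^2}\le\frac{\prod_i\max_x\Pr(S_{\gamma_i}=x)}{\Pr(S_{L+1}=M)}\le C^jv^{-j/2}\sqrt L\prod_i\gamma_i^{-1/2}.$$

The coefficient of $y^{\gamma-1}$ in $(1-y)^{-1/2}$ is at least $\frac12\gamma^{-1/2}$. Put $b=(j+1)/2$. The sum of $\prod_i\gamma_i^{-1/2}$ over all choices of sizes is then at most

$$2^{j+1}[y^{L-j}](1-y)^{-b}=\frac{2^{j+1}\,\Gamma(L-j+b)}{\Gamma(b)\,\Gamma(L-j+1)}\le\frac{2^{j+1}L^{b-1}}{\Gamma(b)}.$$

Now use $\Gamma(b)\ge(cj)^{j/2}$ and $v\ge M/L$. ∎

**Upper bound.** Call $U\subseteq[L]$ *heavy* if it meets every block in either zero or at least three positions. A heavy set of size $x$ meets at most $x/3$ blocks, so there are at most $2^{rx/3}(3eL/x)^{x/3}$ such sets. Dividing by $\binom Lx\ge(L/x)^x$, a fixed set $U$ of size $x$ satisfies

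$$\Pr_\sigma(U\text{ is heavy})\le C^x(x/L)^{2x/3}.\tag{6}$$

By pairwise independence, $\mathbb E[\chi_\alpha(X_M)\mid\varphi]$ vanishes unless $\operatorname{supp}\alpha=\varphi(U)$ for a heavy $U$. In particular $w_1=w_2=0$.

Let $\psi=(\varphi')^{-1}\circ\varphi$. This is an increasing partial map of $[L]$ whose set of fixed points is $F$. At most $B^n$ characters have a given support of size $n$, and a union of heavy sets is heavy. Writing each square with two independent patterns gives

$$\mathbb E_\sigma w_n(M)\le B^n\,\mathbb E_{\varphi,\varphi'}\sum_{U\subseteq\operatorname{dom}\psi,\ |U|=n}\Pr_\sigma\big(U\cup\psi(U)\text{ is heavy}\big).$$

Classify $U$ by $j=|U\cap F|$ and $h=|U\setminus\psi(U)|$. Then $|U\cup\psi(U)|=n+h$.

An increasing map has no cycles other than fixed points. So $U\setminus F$ splits into maximal chains $i,\psi(i),\psi^2(i),\dots$, one starting at each point of $U\setminus\psi(U)$. In particular $h\le n-j$. The set $U$ is determined by its fixed points, the starts of its chains and their lengths. There are thus at most $\binom{|F|}j\binom Lh2^n$ sets in the class.

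We have $\binom Lh\le e^n(L/n)^h$. By Lemma A.1 and $(n/j)^{j}\le e^n$, we also have $\mathbb E\binom{|F|}j\le C^n(L/\sqrt{nM})^j$, and this is trivial for $j=0$. With (6), the class contributes at most

$$C^n\Big(\frac nL\Big)^{(2n-h)/3}\Big(\frac L{\sqrt{nM}}\Big)^j\le C^n\Big(\frac nL\Big)^{(n+j)/3}\Big(\frac L{\sqrt{nM}}\Big)^j=C^n\Big(\frac nL\Big)^{(n-j)/3}\lambda^j.$$

Since $n,M\le L$, we have $(n/L)^{1/3}\le(n/L)^{1/6}\le\lambda$. There are at most $(n+1)^2\le4^n$ classes, which proves part 1.

**Lower bound.** With sum blocks, $p_\sigma$ is uniform on a subgroup, so its Fourier coefficients are 0 or 1. In each block, the character $(1,1,-1)$ on the letters $\xi_1,\xi_2,\xi_1+\xi_2$ has coefficient 1.

For each set $J$ of $n/3$ blocks, take the product of these characters and call its support $U_J$. Every Fourier coefficient of $X_M$ is a sum of nonnegative terms. Keeping only the terms that come from these characters, and dropping cross terms, gives

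$$w_n(M)\ge\sum_J\Pr(\varphi=\varphi'\text{ on }U_J)\ge\sum_Je^{-H(\varphi|_{U_J})}.$$

The restriction $\varphi|_{U_J}$ is determined by the numbers of insertions in $n$ disjoint groups of gaps. For a group of $\gamma$ gaps this number is beta-binomial, with variance at most $2M\gamma/(L+1)$ because $M\le L$. An integer variable $Y$ has entropy at most $\frac12\log(2\pi e(\operatorname{Var}Y+\frac1{12}))$. By concavity and $n\le M$, we get $H(\varphi|_{U_J})\le\frac n2\log(36M/n)$. Therefore

$$w_n(M)\ge\Big(\frac{3L}{rn}\Big)^{n/3}\Big(\frac n{36M}\Big)^{n/2}=(c\lambda)^n.\qquad∎$$

### A.3 Proof of Corollary 4.2

Apply Markov's inequality to Thm. 4.1(1) and sum the failure probabilities over $n$. For large constants $C_0$ and $C_1$, at least 99% of arrangements satisfy

$$w_n(T(n))\le2^{-n}\ \text{ whenever }T(n)\le L,\qquad w_n(\lceil L^{5/6}\rceil)\le\big(C_1n^{1/6}L^{-1/12}\big)^n\ \text{ for all }n\le L.$$

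Part 1 follows because $w_n(M)$ is nonincreasing in $M$.

For part 2 we may take $L$ large. Put $D=\lfloor L^{1/28}\rfloor$, and let $R$ range over $D$-wise uniform distributions. By the minimax theorem, the distance in question is

$$\max_{0\le f\le1}\big[\mathbb Ef(X_M)-\max_R\mathbb E_Rf\big].$$

By linear programming duality, $\max_R\mathbb E_Rf=\mathbb E_uQ$ for some $Q\ge f$ of degree at most $D$. Then $Q\ge0$ and $\|Q\|_1\le1$, with norms taken under $u$. Let $Q_n$ be the degree-$n$ part of $Q$. The distance is at most

$$\mathbb EQ(X_M)-\mathbb E_uQ\le\sum_{n=3}^D\sqrt{w_n(M)}\,\|Q_n\|_2.$$

Hypercontractivity gives $\|h\|_t\le(Bt)^{n/2}\|h\|_2$ for $h$ of degree at most $n$ and $t>2$ (O'Donnell, 2014, Thm. 10.21). Taking $t=4$ and using $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$ shows that $\|Q\|_2\le C^D$. Hence
$$\|Q\|_{D/(D-1)}\le\|Q\|_1^{1-2/D}\|Q\|_2^{2/D}\le C^2.$$
Taking $t=D$, Hölder's inequality now gives

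$$\|Q_n\|_2^2=\mathbb E_u[QQ_n]\le C^2\|Q_n\|_D\le C^2(BD)^{n/2}\|Q_n\|_2.$$

The distance is therefore at most $\sum_{n\ge3}(CD^{7/6}L^{-1/12})^{n/2}\le CL^{-1/16}$. ∎

### A.4 Proofs of Theorems 5.1 and 5.2

Jensen's inequality, applied to the softmax normalizer, gives

$$g_M\le\mathbb E\Big[f_{I_M}(X_M)-\frac1N\sum_if_i(X_M)\Big].\tag{7}$$

**Polynomials.** If $T(D)>L$ or $K>L$, the claim follows from $G\le L\log B$. Otherwise put $M_*=T(D)$. The right side of (7) equals

$$\frac1N\sum_i\mathbb E_u\Big[\big(W_{M-1}(X^{(-i)})-W_M(X)\big)f_i(X)\Big].$$

Since $f_i$ has degree at most $D$, we may replace both densities by their parts of degree at most $D$. By (2), the second of these parts is the average over $i$ of the first. So Cauchy–Schwarz gives $g_M\le K\delta_M$, where

$$\delta_M^2=\sum_{n=1}^D\big(w_n(M-1)-w_n(M)\big).$$

These quantities telescope, and Cor. 4.2(1) gives $\sum_{M>M_*}\delta_M^2\le1$. The middle term of (1) is thus at most $K\sqrt A$. Choosing $A=\lceil(L^2/K)^{2/3}\rceil$ proves Thm. 5.1. ∎

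**Circuits.** We may take $L$ large. Put $M_*=\lceil L^{5/6}\rceil$, $A=\lceil L^{33/32}\rceil$ and $D=\lfloor L^{1/28}\rfloor$, and let $M_*<M\le A$.

Braverman (2010) proves that $(\log(S/\epsilon))^{O(d^2)}$-wise uniform bits change the acceptance probability of a circuit of depth $d$ and size $S$ by at most $\epsilon$, relative to uniform bits.

To apply this to letters, replace each letter $b$ by the first $\lceil3\log_2L\rceil$ binary digits of an independent uniform point of $[b/B,(b+1)/B)$. This turns $D$-wise uniform letters into $D$-wise uniform bits. Polynomial-size circuits of depth two recover all the letters, except with probability at most $NB/L^3$. So if $c_d$ is small, each event $\{f_i\ge y\}$ has the same probability, up to $O(1/L)$, under $u$ and under any $D$-wise uniform distribution.

By Cor. 4.2(2), the law of $X_M$ is within $CL^{-1/16}$ of a $D$-wise uniform distribution. The same holds conditionally on $I_M=i$, because $X_M$ is then $X_{M-1}$ with an independent uniform letter placed at position $i$.

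Integrating over $y\in[-K,K]$, both $\mathbb Ef_i(X_M)$ and $\mathbb E[f_i(X_M)\mid I_M=i]$ are within $CKL^{-1/16}$ of $\mathbb E_uf_i$. By (7), $g_M\le CKL^{-1/16}$. Substituting in (1) proves Thm. 5.2. ∎

### A.5 Proof of Theorem 6.2

In this section $C$ depends only on $B$. Put $M_*=L/r^2$.

**Step 1: the insertions contain a secret.** Label each gap of $X_0$ by the letter that follows it, with one more label for the last gap. The set of labels does not depend on $\tau$. Let $\omega$ be a uniform composition of $M_*$ over these labels, independent of $\tau$.

Let $d_j$ be the number of insertions that $\omega$ gives to the right buffer of region $j$, minus the number it gives to the left buffer. Put $V_0=\{j:d_j\neq0\}$.

For independent geometric gaps, (5) gives $\Pr(d_j=0)\le C/\sqrt r\le1/8$, independently over $j$. Hoeffding's inequality then gives $\Pr(|V_0|<3n/4)\le e^{-n/32}$. By (5), conditioning on the total multiplies this by at most $O(\sqrt L)$. So $|V_0|\ge3n/4$ with probability $1-o(1)$.

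Exchanging the gap counts of the two buffers of region $j$ preserves the uniform distribution on compositions. It shifts the slot letters of that region by $d_j$ and moves nothing outside the region. We may therefore generate $X_{M_*}$ from $\omega$ by making the exchange at each $j$ with $s_j=1$, where $s$ is uniform in $\{0,1\}^n$. For $j\notin V_0$ the exchange moves no slot or check letter, so we set $s_j=0$ there.

The positions of the check letters do not depend on $s$. The remaining letters form a uniform string $y$, independent of $(\tau,\omega,s)$. Let $P_x$ be the position of slot $x$ under $\omega$. If $\tau(x)\in V_0$, put

$$a_x=y[P_x]+y[P_x+d_{\tau(x)}]\pmod 2.$$

Otherwise let $a_x$ be a fresh uniform bit.

Within a region, the pairs $\{P_x,P_x+d_j\}$ are distinct edges of a disjoint union of paths, and different regions occupy disjoint positions. These edges form a forest, so the bits $a_x$ are independent and uniform given $(\tau,\omega)$. We can also sample $y$ efficiently given $(\tau,\omega,a)$, by working along each path.

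The parity of the letter of check $c$ is

$$\sum_{x\in c}y[P_x]+\sum_{x\in c}a_xs_{\tau(x)}+e_c\pmod2,\qquad e_c\sim\mathrm{Bernoulli}(1/10).\tag{8}$$

**Step 2: removing short equations.** Call slot $x$ *active* if $a_x=1$. The *weight* of a check in a set $V\subseteq[n]$ is the number of its active slots that $\tau$ sends into $V$.

Fix $V$ with $|V|\ge n/2$. Independently, each check has weight below 6 with probability at most $\rho=\Pr(\mathrm{Bin}(r,1/4)<6)=e^{-\Omega(r)}$. For large $r$, more than $n/100$ checks do so with probability at most $(100er^2\rho)^{n/100}\le4^{-n}$. By a union bound, with probability $1-o(1)$,

$$\text{every }V\text{ with }|V|\ge n/2\text{ has at most }n/100\text{ checks of weight below }6.\tag{9}$$

Start from $V_0$. While some check has weight between 1 and 5, take the first such check and remove the regions of its active slots from the current set. Call the final set $V$. Each check is now either *dead*, with weight 0, or *live*, with weight at least 6.

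Each step removes at most 5 regions and brings a new check to weight 0. Suppose that (9) holds and $|V_0|\ge3n/4$. As long as the current set has size at least $n/2$, at most $n/100$ steps have been taken. After one more step its size is still at least $3n/4-5(n/100+1)\ge n/2$. So with probability $1-o(1)$, we have $|V|\ge n/2$ and at most $n/100$ checks are dead.

Let $\mathcal A$ be the set of active slots sent into $V$. Changing $\tau$ on $\mathcal A$ to other values in $V$ changes no step of the procedure. Hence, given $\omega$, $a$, $V$, $\mathcal A$ and the values of $\tau$ off $\mathcal A$, the values of $\tau$ on $\mathcal A$ are independent and uniform in $V$.

**Step 3: the reduction.** Let $X'_{M_*}$ be $X_{M_*}$ with the letters of all live checks replaced by fresh uniform letters. We claim that polynomial-size circuits distinguish $(\tau,X_{M_*})$ from $(\tau,X'_{M_*})$ with advantage $o(1)$.

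Sample $\omega$, $a$ and a provisional $\tau$, and compute $V$ and $\mathcal A$. Stop if $|V|<n/2$, which has probability $o(1)$. Otherwise take an instance of Assumption 6.1 with variables indexed by $V$, with $\eta=1/(10r)$ and $\Delta=8r^3$. It has at least $3rm+n$ samples.

Keep $rm$ samples as equations in three variables. Pair up the others by equal first index, which leaves at most $n$ unpaired, and add the two equations in each pair. This gives at least $rm$ equations in four independent uniform variables.

Every integer from 6 to $r$ is a sum of 3s and 4s. For each live check, add unused equations to obtain one equation whose number of variables is the weight of that check. Overwrite $\tau$ on the check's slots in $\mathcal A$ with these variables. By Step 2, the resulting triple $(\tau,\omega,a)$ has the correct law.

Each such equation uses at most $r/2$ samples, so its noise rate is at most $1/20$. Add independent noise to raise the rate to exactly $1/10$. Sample $s$ on $V_0\setminus V$, and sample $y$ given $(\tau,\omega,a)$. Now evaluate (8). For a live check, the label of its equation supplies the terms from $\mathcal A$ together with $e_c$. For a dead check, all the relevant bits of $s$ are known and we sample $e_c$ directly.

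Noisy 3-XOR labels produce $(\tau,X_{M_*})$, and uniform labels produce $(\tau,X'_{M_*})$. Suppose some distinguisher had advantage bounded away from 0 for infinitely many $n$. Fixing the best initial random choices, and hence $|V|$, would contradict Assumption 6.1. This proves the claim.

**Step 4: the gain.** Continue the insertion process from $X'_{M_*}$ to obtain $(X'_M,I'_M)$. Put $\mathrm{KL}'_M=\mathbb E_\tau\mathrm{KL}(p(X'_M\mid\tau)\,\|\,u)$.

Given $(\tau,\omega)$, the string $y$ is uniform. Given also $(y,a)$, the live check letters of $X'_{M_*}$ are uniform. By the chain rule for entropy,

$$\mathrm{KL}'_{M_*}\le\mathbb E[\text{number of dead checks}]\cdot\log B\le Cn$$

for large $n$.

Let $A=r^2L$ and $M_*<M\le A$. From here on, $g_M$ is averaged over $\tau$; the proof of (1) applies to these averages too. Put $Z=Nq_\theta(I_M\mid X_M,M)$, and define $Z'$ in the same way from $(X'_M,I'_M)$. Consider the bounded function

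$$\Phi(z)=\log\min(z+r^{-4},\,r^6).$$

We have $\log z\le\Phi(z)+z/r^6$. By (3), $\mathbb EZ\le N/M\le2r^2$. Therefore $g_M\le\mathbb E\Phi(Z)+2r^{-4}$.

Further insertions can be simulated efficiently and $\Phi$ is bounded, so Step 3 gives $\mathbb E\Phi(Z)=\mathbb E\Phi(Z')+o(1)$. This is uniform in $M$, because a circuit may use the worst $M$.

Finally, mix $q_\theta$ with the uniform distribution in the proportion $1:r^{-4}$. Applying (4) to this de-noiser and the primed process gives

$$\mathbb E\Phi(Z')\le\mathbb E\log(Z'+r^{-4})\le r^{-4}+\mathrm{KL}'_{M-1}-\mathrm{KL}'_M.$$

The middle term of (1) is thus at most $3L/r^2+Cn+o(L)$. The first term is at most $CL(\log r)/r^2$, and the last is $BL/r^2$. Dividing by $G_{\max}\ge L/(12r)$ proves part 1.

**Step 5: shrinking.** Replace the dead check letters of $X'_{M_*}$ by fresh uniform letters as well. The result $Y$ is uniform and independent of $\tau$. With probability $1-o(1)$, it differs from $X'_{M_*}$ in at most $n/100$ letters.

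Each letter of a subsequence lies in at most one check. So on this event, a subsequence of $X'_{M_*}$ that satisfies 80% of the checks gives a subsequence of $Y$ that satisfies at least 75%. By Hoeffding's inequality and a union bound, $Y$ has such a subsequence with probability at most

$$\binom{L+M_*}{M_*}e^{-m/8}\le\exp\big(Cnr\log r-nr^2/8\big)=o(1)$$

for large $r$.

Any algorithm thus succeeds on $X'_{M_*}$ with probability $o(1)$. Success can be checked in polynomial time, so by Step 3 polynomial-size circuits succeed on $X_{M_*}$ with probability $o(1)$. By the law of large numbers, $X_0$ itself satisfies more than 80% of the checks with probability $1-o(1)$. ∎
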